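# A Note on the Limits of Extending Binary Hinge-loss Bounds to Multiple Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dogan, Glasmachers, and Igel turn generalization bounds for pairs of classes into a multi-class bound based on the sum of the margin violations. It is shown that replacing the sum by the maximum changes the exponent of the rate. Suppose that all we know about a class of $d\ge3$ score functions is a distribution-free hinge-loss bound with complexity term $\sqrt{v/\ell}$ for each pair of classes. For sample size $\ell\ge vd^2$, the best bound on risk minus empirical loss then has order $(vd^2/\ell)^{1/2}$ for the sum and $(vd^2/\ell)^{1/3}$ for the maximum, up to logarithmic factors. Every normalized symmetric norm of the violations has one of these two exponents, and a single value of the norm decides which. In a three-class example, empirical minimization of the maximum loss suffers the slow rate. The examples consist of step functions; the effect does not occur for norm balls of bounded kernels.

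## 1 Introduction

Generalization bounds for multi-class large-margin classifiers are usually derived from a capacity measure, such as Rademacher complexity or covering numbers. Their dependence on the number $d$ of classes has been reduced from quadratic [2] to linear [3] and, up to logarithms, to $\sqrt d$ or below [4–7]; see [8] for a lower bound. These bounds can be stated in terms of the largest margin violation of each example. Dogan, Glasmachers, and Igel [1] need no particular capacity measure. They start from any bound of the binary risk in terms of the empirical hinge risk and obtain a multi-class bound with the same rate and an $\tilde O(d^2)$ factor. It involves the sum of the violations, as in the machine of Weston and Watkins [9], instead of the maximum used by Crammer and Singer [10]. They ask whether theory favors either loss.

In this note, we determine up to logarithmic factors how far this generic extension can be improved, for additive distribution-free binary bounds with rate $\ell^{-\beta}$, $0<\beta\le1/2$. In the standard case $\beta=1/2$, the factor $d^2$ can be lowered to $d$ and no further. The sum can be replaced by any symmetric norm that charges something for a second, equally large violation. With the maximum, however, the optimal rate drops from $\ell^{-1/2}$ to $\ell^{-1/3}$, already for three classes. We are not aware of an earlier separation of the two losses in the exponent of a generalization bound.

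Section 2 introduces the losses, and Section 3 proves the upper bounds. Section 4 constructs the matching examples and compares the minimizers of the two losses.

## 2 Losses Built from Margin Violations

Let $Y=\{1,\dots,d\}$ with $d\ge3$, and let $\mathbb F$ be a class of functions $f=(f_1,\dots,f_d):X\to\mathbb R^d$. The training set $S$ consists of $\ell$ independent draws from a distribution $P$ on $X\times Y$, and $P_S$ is its empirical distribution. We write $[u]_+=\max\{0,u\}$. Logarithms are natural, and all suprema are assumed to be measurable.

For an example $(x,y)$ and a class $c\ne y$, the margin and its violation are
$$m_c=\tfrac12\big(f_y(x)-f_c(x)\big),\qquad \xi_c=[1-m_c]_+ .$$
With $m=\min_{c\neq y}m_c$, the risk is $\mathcal R(f)=P(m\le0)$. Thus ties count as errors. Likewise, a real function $g$ has risk $\mathcal R(g)=Q(yg(x)\le0)$ under a distribution $Q$ on $X\times\{\pm1\}$, and its hinge loss is $[1-yg(x)]_+$.

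Let $\Phi$ be a norm on $\mathbb R^{d-1}$ that is invariant under permutations and sign changes, normalized by $\Phi(1,0,\dots,0)=1$. It defines the loss $L^\Phi=\Phi\big((\xi_c)_{c\ne y}\big)$, with expectation $\mathcal R^\Phi$ and empirical mean $\mathcal R_S^\Phi$. Examples are the sum loss $L^{\rm sum}$, the maximum loss $L^{\max}$, the $p$-norms in between, and ordered weighted sums as in [11]. The relevant parameter is
$$\lambda=\Phi(1,1,0,\dots,0)-1\in[0,1].$$
It equals $1$ for the sum, $2^{1/p}-1$ for the $p$-norm, and $0$ for the maximum. Since $\Phi$ is homogeneous and is monotone on non-negative vectors, we have:

- **(L1)** $L^\Phi\ge L^{\max}$, with equality if at most one violation is non-zero.
- **(L2)** If $\lambda=0$, equality also holds when exactly two violations are non-zero.
- **(L3)** If two margins are below $\lambda/2$, then $L^\Phi\ge(1-\lambda/2)(1+\lambda)\ge1$.

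## 3 Extending Bounds to Norms of the Margin Violations

A binary hinge-loss bound limits the number of ways in which a class can separate margins of size $s$ from errors. This limit weakens as $s$ tends to zero. If $\lambda>0$, one fixed value of $s$ suffices, because by (L3) an example with two small margins is already charged as an error. For the maximum loss all values of $s$ matter.

We work with the pairwise classes
$$\mathbb F^{(c,c')}=\big\{\tfrac12(f_c-f_{c'})\,\big|\, f\in\mathbb F\big\}$$
and with the following additive, distribution-free case of the assumption in [1]. Fix $v\ge1$ and $0<\beta\le1/2$, and put $\gamma=1+1/\beta\ge3$.

**Assumption 1** *For all $c\ne c'$, all distributions $Q$ on $X\times\{\pm1\}$, all $n\ge1$ and all $\delta\in(0,1)$, with probability at least $1-\delta$ over $T\sim Q^n$, every $g\in\mathbb F^{(c,c')}$ satisfies*
$$\mathcal R(g)\le\mathcal R_T^{\rm hinge}(g)+\Big(\frac vn\Big)^\beta+3\sqrt{\frac{\log(2/\delta)}{2n}} .$$

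The textbook bound quoted in [1, Theorem 2] gives this with $\beta=1/2$ and $v=\max\{1,16/\rho^2\}$, for a kernel bounded by one and pairwise norms at most $1/\rho$. For $\beta=1/2$, Theorem 1 of [1], applied to the binary bound capped at one, shows that with probability at least $1-\delta$ all $f\in\mathbb F$ satisfy
$$\mathcal R(f)\le\mathcal R_S^{\rm sum}(f)+O\left(d^2\sqrt{\frac{v+\log(d/\delta)}{\ell}}\right).\tag{1}$$
Our upper bounds are as follows.

**Theorem 1** *Let Assumption 1 hold. There is a constant $C$ depending only on $\beta$ such that, for every $P$, $\ell\ge1$ and $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$ simultaneously for all $f\in\mathbb F$.*

*(a) For every $\Phi$,*
$$\mathcal R(f)\le\mathcal R_S^{\Phi}(f)+C\left(\frac{vd^2\log^2d}{\ell}\right)^{\beta/(1+\beta)}+\sqrt{\frac{\log(1/\delta)}{2\ell}} .$$

*(b) For a fixed $\Phi$ with $\lambda>0$,*
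$$\mathcal R(f)\le\mathcal R_S^{\Phi}(f)+\left(\frac{vd^2}{\ell}\right)^{\beta}+C\sqrt{\frac{\lambda^{-\gamma}vd^2\log^2(e\ell)+\log(1/\delta)}{\ell}} .$$

The proof needs one lemma. Its first step extracts a shattering bound from Assumption 1. Its second step is the halving argument of Alon, Hanneke, Holzman, and Moran [12] for partial concept classes, which we include for completeness. Partial concepts have been applied to maxima of real functions in [13] and to uniform convergence in [14].

**Lemma 1** *Under Assumption 1, let $\mathbb G$ be a pairwise class, $0<s\le1$, and $D_s=v(8/s)^\gamma$. For any $x_1,\dots,x_N\in X$ there is a family $\mathcal H$ of subsets of $\{1,\dots,N\}$ with*
$$\log|\mathcal H|\le2D_s\log^2(e+eN/D_s)$$
*such that for every $g\in\mathbb G$ some $H\in\mathcal H$ satisfies*
$$\{i\mid g(x_i)\ge s\}\subseteq H\subseteq\{i\mid g(x_i)>0\}.$$

*Proof.* Say that a class shatters an index set $A$ if, for every $A'\subseteq A$, one of its members is at least $s$ at the points indexed by $A'$ and at most $0$ at those indexed by $A\setminus A'$.

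Suppose $\mathbb G$ shatters a non-empty set $A$. Let $Q$ be uniform on its points, with label $+1$, and let $n=\lfloor s|A|/2\rfloor$. If $n\ge1$, every sample of size $n$ admits a function with empirical hinge risk at most $1-s$ and risk at least $1-n/|A|\ge1-s/2$. Assumption 1 with $\delta=1/2$ gives $s/2\le4(v/n)^\beta$. Hence $n\le v(8/s)^{1/\beta}$, which also holds if $n=0$. It follows that $|A|<2(n+1)/s\le D_s$.

For real $K>0$ and $w=K/(N+K)$ we have
$$\sum_{j\le K}\binom Nj\le w^{-K}(1+w)^N\le(e+eN/K)^K.\tag{2}$$
Let $\sigma(\mathbb G')$ count the sets shattered by a subclass $\mathbb G'$, and put $\Lambda=\log(e+eN/D_s)\geq 1$. Then $\sigma(\mathbb G)\le e^{D_s\Lambda}$, and $\sigma\ge1$ for non-empty classes.

Let $\mathbb G'_+$ and $\mathbb G'_-$ consist of the members of $\mathbb G'$ that are at least $s$ and at most $0$ at $x_i$, respectively. A set shattered by either class does not contain $i$. If both shatter it, then $\mathbb G'$ shatters it with $i$ added. Therefore
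$$\sigma(\mathbb G')\ge\sigma(\mathbb G'_+)+\sigma(\mathbb G'_-).$$

Given $g$, start with $\mathbb G'=\mathbb G$ and process $i=1,\dots,N$. Propose to include $i$ in $H$ if $\sigma(\mathbb G'_+)\ge\sigma(\mathbb G'_-)$, and to exclude it otherwise. If the proposal violates one of the required inclusions, reverse it and replace $\mathbb G'$ by the one of the two subclasses that contains $g$. Each reversal at least halves $\sigma$, so there are at most $2D_s\Lambda$ reversals. Their positions determine $H$. By (2), at most $e^{2D_s\Lambda^2}$ sets $H$ arise. □

*Proof of Theorem 1.* (a) By (L1) it suffices to treat the maximum loss. Since $1-L^{\max}\le\int_0^1\mathbf 1_{(m\ge s)}\,\mathrm ds$, we have
$$\mathcal R(f)-\mathcal R_S^{\max}(f)\le\int_0^1G_s\,\mathrm ds,\qquad G_s=\sup_{f\in\mathbb F}\big(P_S(m\ge s)-P(m>0)\big).$$
Changing one example changes the integral by at most $1/\ell$. By McDiarmid's inequality it remains to bound its expectation.

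Replacing $P$ in $G_s$ by the empirical distribution of a second, independent sample of size $\ell$ can only increase the expectation. Fix the $2\ell$ examples and apply Lemma 1 to every ordered pair of classes. A function $f$ yields sets $H_{y,c}$, and the set
$$\{i\mid i\in H_{y_i,c}\text{ for all }c\ne y_i\}$$
contains all examples with $m\ge s$ and only examples with $m>0$. The number $M$ of such sets satisfies $\log M\le2d^2D_s\log^2(e+2e\ell/D_s)$. Randomly exchanging corresponding examples of the two samples and applying Massart's finite class lemma gives
$$\mathbb E\,G_s\le\sqrt{\frac{2\log M}{\ell}}\le2d\sqrt{\frac{D_s}{\ell}}\,\log\Big(e+\frac{2e\ell}{D_s}\Big).$$

Let $s_0=8(vd^2\log^2d/\ell)^{1/\gamma}$. For $s=us_0\le 1$ with $u\ge1$ we have $\ell/D_s=u^\gamma d^2\log^2d$, so the argument of the last logarithm is at most $u^\gamma d^6$. Hence $\mathbb E\,G_s\le2u^{-3/2}(6+\gamma\log u)$. Using $G_s\le1$ for $s\le s_0$, we obtain
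$$\int_0^1\mathbb E\,G_s\,\mathrm ds\le s_0+s_0\int_1^\infty2u^{-3/2}(6+\gamma\log u)\,\mathrm du=(25+8\gamma)s_0 .$$
This proves (a), because $1/\gamma=\beta/(1+\beta)$.

(b) First let $P$ be uniform on a fixed list of $N=\ell^2$ examples, so that $S$ consists of $\ell$ independent uniform indices. Put $s=\lambda/2$ and
$$h=2d^2D_s\log^2(e+e\ell^2)+\log(8/\delta).$$
Apply Lemma 1 on the list to every ordered pair of classes. Each choice of sets $H_{y,c}$ defines a partition of the indices. Call $c\ne y_i$ *flagged* at $i$ if $i\notin H_{y_i,c}$. If at least two classes are flagged, put $i$ into the part $W_0$. Otherwise put it into $W_{y_i,c}$, where $c$ is the flagged class or, if there is none, the smallest class other than $y_i$. There are at most $\delta e^h/8$ such partitions. Each has at most $d^2$ parts, and none depends on $S$.

In the partition belonging to $f$, flagged classes have $m_c<\lambda/2$ and the others have $m_c>0$. By (L3), $L^\Phi\ge1$ on $W_0$. On $W_{y,c}$ the function $f$ errs exactly when $m_c\le0$, and $L^\Phi\ge\xi_c$.

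Fix a partition, and let $n_W$ be the number of draws in the part $W$. For $W=W_{y,c}$ with $n_W\ge1$, define
$$Z_W=\sqrt{n_W}\,\Big[\sup_{g\in\mathbb F^{(y,c)}}\big(\mathcal R_W(g)-\mathcal R^{\rm hinge}_{S\cap W}(g)\big)-(v/n_W)^\beta\Big]_+ .$$
Here all points carry the label $+1$, and $\mathcal R_W$ is the risk under the uniform distribution on $W$.

Condition on the part into which each draw falls. Then the $Z_W$ are independent, and Assumption 1 gives $\Pr(Z_W>u)\le2e^{-2u^2/9}$. Consequently $\mathbb E\,e^{Z_W^2/9}\le1+\int_1^\infty2w^{-2}\mathrm dw=3$, and Markov's inequality yields
$$\Pr\Big(\sum_WZ_W^2>18h\Big)\le3^{d^2}e^{-2h}\le e^{-h}.$$
Without the conditioning, Hoeffding's inequality for all unions of parts gives
$$\Pr\Big(\sum_W\big[P(W)-n_W/\ell\big]_+>\sqrt{h/\ell}\Big)\le2^{d^2}e^{-2h}\le e^{-h}.$$
With probability at least $1-\delta/4$, neither event occurs for any partition. Then, for every $f$ and its partition, summing over the parts with $n_W\ge1$,
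$$\begin{aligned}\mathcal R(f)&\le\sum_W\frac{n_W}{\ell}P(m\le0\mid W)+\sqrt{h/\ell}\\
&\le\mathcal R_S^\Phi(f)+\frac1\ell\sum_{W\ne W_0}\Big(v^\beta n_W^{1-\beta}+\sqrt{n_W}\,Z_W\Big)+\sqrt{h/\ell}\\
&\le\mathcal R_S^\Phi(f)+\varepsilon,\qquad\text{where }\varepsilon=(vd^2/\ell)^\beta+6\sqrt{h/\ell}.\end{aligned}\tag{3}$$
The last step uses the inequalities of Hölder and Cauchy–Schwarz.

Now let $P$ be arbitrary. Let $p$ be the probability that $S\sim P^\ell$ admits an $f$ with $\mathcal R(f)>\mathcal R_S^\Phi(f)+\varepsilon+2/\ell$. Draw the list from $P^N$ and then draw $\ell$ uniform indices. They are distinct with probability at least $1/2$. Given this, $S$ has distribution $P^\ell$ and is independent of the other $N-\ell$ examples.

If $S$ admits such an $f$, fix one. By Chebyshev's inequality, with probability at least $1/2$ it makes at least $(N-\ell)\mathcal R(f)-\ell$ errors on the other examples. Its error rate on the list is then at least $\mathcal R(f)-2/\ell$, so (3) fails for this list. Hence $p/4\le\delta/4$. Inserting the definitions of $h$ and $D_s$ proves (b). □

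For $\beta=1/2$ and the sum loss, part (b) replaces the factor $d^2$ in (1) by $d\log(e\ell)$. The saving comes from assigning each example to a single pair of classes. This also makes the binary problems conditionally independent, so $\delta$ need not be divided among them.

## 4 Example: Step Functions of Small Amplitude

A threshold function that is positive at a training point is positive on a whole side of that point. If its amplitude is small, it can therefore gain very little in hinge loss without also lowering its risk. Two thresholds facing in opposite directions, however, can be simultaneously positive at the training point alone. The maximum loss rewards this configuration, while the sum loss does not.

### 4.1 Matching Lower Bounds

We begin with the binary estimate. For $T=((x_i,y_i))_{i\le n}\sim Q^n$ and $I\subseteq X$, put
$$\Delta_I(g)=\frac1n\sum_{i:\,x_i\in I}\min\big\{1,[y_ig(x_i)]_+\big\}-Q\big(x\in I,\ yg(x)>0\big).$$
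This quantity is additive over disjoint sets $I$, and $\mathcal R(g)-\mathcal R_T^{\rm hinge}(g)\le\Delta_X(g)$. By McDiarmid's inequality, Assumption 1 holds if every pairwise class satisfies
$$\mathbb E\sup_g\Delta_X(g)\le(v/n)^\beta\qquad\text{for all }Q\text{ and }n.\tag{4}$$

**Lemma 2** *Let $I$ be a disjoint union of $k$ intervals, and let $0<a\le1/6$. Suppose that every $g\in\mathbb G$ satisfies $|g|\le a$ on $I$ and has monotone sign on each interval. Then, for all $Q$ and $n$,*
$$\mathbb E\sup_{g\in\mathbb G}[\Delta_I(g)]_+\le\min\{a,\ 44ka^2/n\}.$$

*Proof.* The bound $a$ is immediate. For a fixed interval and label, the correctly classified points form an initial or a final segment. Thus the supremum is at most a sum of $4k$ terms $\sup_B[aQ_T(B)-Q(B)]_+$, each taken over a nested family of segments with a fixed label.

Consider one family. Let $B_j$ be the union of its members of probability less than $aj/n$, so that $Q(B_j)\le aj/n$. If a member $B$ contains exactly $j$ sample points and $aQ_T(B)>Q(B)$, then $B\subseteq B_j$. The probability that $B_j$ contains at least $j$ sample points is at most $\binom nj(aj/n)^j\le(ea)^j$. Since $ea<1/2$, the expectation of the term is at most
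$$\sum_{j\ge1}\frac{aj}{n}(ea)^j=\frac{ea^2}{n(1-ea)^2}\le\frac{11a^2}{n}.\qquad\square$$

**Theorem 2** *Let $d\ge3$, $v\ge1$ and $0<\beta\le1/2$. There are a distribution $P$ and classes $\mathbb F_{\rm a}$, $\mathbb F_{\rm b}$ satisfying Assumption 1 such that the following holds for every $\ell\ge vd^2$.*

*(a) With probability at least $1/2$, some $f\in\mathbb F_{\rm a}$ satisfies, for all $\Phi$ with $\lambda=0$,*
$$\mathcal R(f)\ge\mathcal R_S^\Phi(f)+10^{-4}\,(vd^2/\ell)^{\beta/(1+\beta)} .$$

*(b) Almost surely, some $f\in\mathbb F_{\rm b}$ satisfies, for all $\Phi$,*
$$\mathcal R(f)\ge\mathcal R_S^\Phi(f)+10^{-4}\,(vd^2/\ell)^{\beta} .$$

*Proof.* Let $q=\lfloor d/3\rfloor\ge d/5$ and consider the $q^2$ triples of classes
$$(y,c,c')=\big(i,\ q+j,\ 2q+1+((i+j)\bmod q)\big),\qquad1\le i,j\le q.$$
No pair of classes lies in two triples. Let $X$ consist of one copy of $[0,1)$ for each triple. Under $P$ the input is uniform, and the label is the first class $y$ of its triple.

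A *scale* is a number $t\in\{2^{-5},2^{-6},\dots\}$. At scale $t$, divide each copy into
$$k_t=\lfloor v(32t)^{-\gamma}\rfloor\ge1$$
equal cells, and choose a point $\theta$ in every cell. On a cell belonging to $(y,c,c')$, set $f_y=0$ and define the other scores through their margins:

| | $x<\theta$ | $x=\theta$ | $x>\theta$ |
|---|---|---|---|
| $m_c$ | $t$ | $t$ | $-t$ |
| $m_{c'}$ | $-2t$ | $2t$ | $2t$ |

Every class $o$ outside the triple has the constant margin $m_o=o\ge1$. Let $\mathbb F_{\rm a}$ contain these functions for all scales and all choices of the points $\theta$.

The class $\mathbb F_{\rm b}$ uses the same scales and cells. There $c'$ is treated as a class outside the triple, and $m_c$ is a constant $\pm t$ on each cell, with arbitrary signs. No ties occur in either class.

We verify (4) for both classes. Fix a pair of classes, and let $I$ be the copy whose triple contains the pair, or the empty set if there is none. Outside $I$, the sign of the pairwise function $g$ does not depend on $f$. Hence $\Delta_{X\setminus I}(g)\le Q_T(B)-Q(B)$ for one fixed set $B$, and the right side has mean zero.

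On $I$, a pairwise function of scale $t$ is bounded by $3t$ and has monotone sign on every cell. For the pair $(c,c')$ in $\mathbb F_{\rm a}$ this holds because $m_{c'}-m_c$ has the sign of $m_{c'}$. (In $\mathbb F_{\rm b}$, the pairs $(y,c')$ and $(c,c')$ have fixed signs on this copy too, so for them we take $I=\emptyset$.)

Put $w=(v/n)^\beta/12$. Since $132\cdot32^{-\gamma}\le12^{-1/\beta}$ and $1/\beta\ge2$, for $t>w$ we have
$$\frac{44k_t(3t)^2}{n}\le3w^{1/\beta}t^{1-1/\beta}\le\frac{3w^2}{t}.$$
Summing Lemma 2 over the scales gives
$$\mathbb E\sup_g[\Delta_I(g)]_+\le\sum_{t\le w}3t+\sum_{t>w}\frac{3w^2}{t}\le12w=(v/n)^\beta.\tag{5}$$
Thus Assumption 1 holds.

(a) Let $t$ be the largest power of two with $v(32t)^{-\gamma}\ge12\ell/q^2$. Because $\ell\ge vd^2$, it is a scale. There are at least $6\ell$ cells in total, and
$$t\ge\frac1{64}\Big(\frac{vd^2}{300\,\ell}\Big)^{1/\gamma}.$$
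Let $J$ count the examples that fall into a cell occupied by an earlier example. Then $\mathbb EJ\le\binom\ell2/(6\ell)\le\ell/12$, so $J\le\ell/6$ with probability at least $1/2$.

In each occupied cell, place $\theta$ at the first example. The resulting $f$ is correct at only finitely many points, so $\mathcal R(f)=1$. By (L2), its loss is $1-t$ at the chosen examples and at most $1+2t$ at the others. Therefore
$$\mathcal R_S^\Phi(f)\le1-t+3tJ/\ell\le1-t/2 .$$

(b) Let $t$ be the largest power of two with $tv(32t)^{-\gamma}\ge4\ell/q^2$. Again $t$ is a scale. There are at least $2\ell/t$ cells, and
$$t\ge\frac1{64}\Big(\frac{vd^2}{3200\,\ell}\Big)^{\beta}.$$
Choose $m_c=t$ on the occupied cells and $m_c=-t$ on the others. Then $\mathcal R_S^\Phi(f)=1-t$ by (L1), while $\mathcal R(f)\ge1-t/2$.

In both cases the gap is at least $t/2$. The stated constant follows from $1/\gamma\le1/3$ and $\beta\le1/2$. □

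The factor $d^2$ plays the same role as in the analysis of all-pairs classifiers over VC classes in [15]. The change of exponent is due to the small amplitudes. Combining Theorems 1 and 2 with (1) gives:

**Corollary 1** *For $\ell\ge vd^2$, let $\varepsilon^\Phi$ be the infimum of all $\varepsilon$ such that, for every class satisfying Assumption 1 and every $P$, the inequality $\mathcal R\le\mathcal R_S^\Phi+\varepsilon$ holds on the whole class with probability at least $3/4$. Then*
$$\varepsilon^\Phi=\begin{cases}\tilde\Theta\big((vd^2/\ell)^{\beta}\big)&\text{if }\lambda>0,\\[2pt]\tilde\Theta\big((vd^2/\ell)^{\beta/(1+\beta)}\big)&\text{if }\lambda=0.\end{cases}$$
*The constants depend only on $\beta$ and $\lambda$. The hidden logarithmic factor is at most $\log\ell$ in the first case and $\log^{2/3}d$ in the second. For $\beta=1/2$ and fixed $d$ and $v$,*
$$\varepsilon^{\rm sum}=\Theta(\ell^{-1/2})\qquad\text{and}\qquad\varepsilon^{\max}=\Theta(\ell^{-1/3}).$$

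### 4.2 Minimizing the Sum or the Maximum

As cautioned in [1], a comparison of guarantees need not reflect the performance of the trained classifiers. We therefore compare the empirical minimizers directly.

The two losses may also differ in their population minimizers; see [16] for an analysis of consistency. To exclude this effect, suppose that some $f^*$ minimizes $\mathcal R$ over $\mathbb F$ and satisfies $\mathcal R^{\rm sum}(f^*)=\mathcal R(f^*)$. Both losses of $f^*$ then equal its 0-1 loss almost surely. Under Assumption 1 with $\beta=1/2$, Hoeffding's inequality and (1) show that every minimizer of $\mathcal R_S^{\rm sum}$ has risk at most $\mathcal R(f^*)+O(\ell^{-1/2})$ in probability. For the maximum loss, Theorem 1(a) gives $O(\ell^{-1/3})$. This slower rate is attained, even when the best risk is small.

**Theorem 3** *Let $d=3$ and $0<r\le1/2$. There are a distribution $P$, a class $\mathbb F$ satisfying Assumption 1 with $\beta=1/2$ and $v=9$, and a function $f^*\in\mathbb F$ that minimizes each of $\mathcal R$, $\mathcal R^{\rm sum}$ and $\mathcal R^{\max}$ over $\mathbb F$ with value $r$, such that with probability tending to one as $\ell\to\infty$:*

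*(a) $f^*$ is the only minimizer of $\mathcal R_S^{\rm sum}$;*

*(b) minimizers of $\mathcal R_S^{\max}$ exist, and each has risk at least $r+10^{-4}r\,\ell^{-1/3}$.*

*Proof.* Let $x$ be uniform on $[0,1)$ with label $1$, and set $f_1=0$ throughout. The function $f^*$ has margins $(m_2,m_3)=(0,2)$ on $[0,r)$, where the tie counts as an error, and $(1,2)$ elsewhere. All three of its risks equal $r$.

For each scale $t$, put $b_t=r(1+t/4)$ and divide $[0,b_t)$ into $k_t=(32t)^{-3}$ equal cells. Add to $\mathbb F$ all functions given on these cells by the table in the proof of Theorem 2, with margins $(1,2)$ on $[b_t,1)$. Such a function has risk $b_t>r$, and its surrogate risks are no smaller.

We check (4). The sum in (5), with $v=1$, bounds the contribution of the sets $[0,b_t)$ by $1/\sqrt n$. On the nested sets $[b_t,1)$, each pairwise function has a fixed sign. By the Dvoretzky–Kiefer–Wolfowitz inequality [17], the largest deviation of $Q_T$ from $Q$ on the corresponding labeled sets exceeds $u$ with probability at most $2e^{-2nu^2}$. Its expectation is thus at most $\sqrt{\pi/(2n)}$. The single function $f^*$ contributes at most $1/(2\sqrt n)$. The total is below $3/\sqrt n$, as required.

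A function of scale $t$ has sum loss at least $2-3t>1$ on $[0,b_t)$. Hence (a) holds as soon as one example falls into $[0,r)$.

For (b), let $\hat r=P_S([0,r))=\mathcal R_S^{\max}(f^*)$. Every function of scale $t$ satisfies
$$\mathcal R_S^{\max}(f)\ge\hat r-t\hat r.\tag{6}$$
Let $\tau$ be the largest scale with $k_\tau\ge48\ell$, so that $\tau\ge\ell^{-1/3}/256$. Define $J$ for the cells of this scale as before. Then $\mathbb EJ\le\binom\ell2b_\tau^2/k_\tau\le r\ell/96$, and changing one example changes $J$ by at most one. Since $\ell\tau\to\infty$, the inequalities of Chebyshev and McDiarmid show that, with probability tending to one,
$$0.9r\le\hat r\le1.1r,\qquad P_S([r,b_\tau))\le r\tau/3,\qquad J\le r\ell/60 .$$
Placing the points $\theta$ at the first examples then gives a function of scale $\tau$ with
$$\mathcal R_S^{\max}(f)\le\hat r-\tau\hat r+P_S([r,b_\tau))+3\tau J/\ell\le\hat r-r\tau/2 .$$
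So $f^*$ is not a minimizer. By (6), every function that does at least this well has scale $t\ge\tau/3$. There are finitely many such scales, each with finitely many values of the empirical risk, so minimizers exist. Each has risk $b_t\ge r+r\tau/12\geq r+10^{-4}r\,\ell^{-1/3}$. □

## 5 Discussion

It is concluded in [1] that passing from two classes to several preserves the sample complexity. Under Assumption 1, Corollary 1 shows that this depends on the loss. With the sum, a gap of $\varepsilon$ requires $\tilde\Theta(vd^2\varepsilon^{-1/\beta})$ examples in the worst case. With the maximum, an additional factor $1/\varepsilon$ is necessary and sufficient. The full sum is not needed to preserve the exponent: the largest violation plus a fixed fraction $\lambda>0$ of the second largest suffices.

Two restrictions should be kept in mind. First, the loss just mentioned is at most $(1+\lambda)L^{\max}$, so the lower bound for the maximum concerns bounds in which the empirical risk has coefficient one. This is the form needed for excess risk guarantees, as Section 4.2 illustrates. Second, if the pairwise classes have worst-case Rademacher complexity $O(\ell^{-1/2})$, as norm balls of bounded kernels do, the methods of [2–4] give the rate $\ell^{-1/2}$ for the maximum loss and fixed $d$. Our examples show that this conclusion, as well as a $\sqrt d$ scaling, needs more information than the binary bounds contain.

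The logarithmic factors in Theorem 1 and the dependence on $\lambda$ have not been shown to be optimal. It also remains open whether the separation can occur for a convex function class.

## References

1. Dogan, Ü., Glasmachers, T., Igel, C.: A note on extending generalization bounds for binary large-margin classifiers to multiple classes. In: ECML PKDD 2012. Volume 7523 of LNCS, Springer (2012) 122–129
2. Koltchinskii, V., Panchenko, D.: Empirical margin distributions and bounding the generalization error of combined classifiers. The Annals of Statistics **30** (2002) 1–50
3. Kuznetsov, V., Mohri, M., Syed, U.: Multi-class deep boosting. In: Advances in Neural Information Processing Systems 27 (2014)
4. Maurer, A.: A vector-contraction inequality for Rademacher complexities. In: Algorithmic Learning Theory (2016)
5. Guermeur, Y.: $L_p$-norm Sauer–Shelah lemma for margin multi-category classifiers. Journal of Computer and System Sciences **89** (2017) 450–473
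6. Lei, Y., Dogan, Ü., Zhou, D.X., Kloft, M.: Data-dependent generalization bounds for multi-class classification. IEEE Transactions on Information Theory **65** (2019) 2995–3021
7. Foster, D.J., Rakhlin, A.: $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468 (2019)
8. Maximov, Y., Reshetova, D.: Tight risk bounds for multi-class margin classifiers. arXiv:1507.03040 (2015)
9. Weston, J., Watkins, C.: Support vector machines for multi-class pattern recognition. In: European Symposium on Artificial Neural Networks (1999) 219–224
10. Crammer, K., Singer, Y.: On the algorithmic implementation of multiclass kernel-based vector machines. Journal of Machine Learning Research **2** (2001) 265–292
11. Usunier, N., Buffoni, D., Gallinari, P.: Ranking with ordered weighted pairwise classification. In: International Conference on Machine Learning (2009)
12. Alon, N., Hanneke, S., Holzman, R., Moran, S.: A theory of PAC learnability of partial concept classes. In: IEEE Symposium on Foundations of Computer Science (2021)
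13. Attias, I., Kontorovich, A.: Fat-shattering dimension of $k$-fold aggregations. arXiv:2110.04763 (2021)
14. Alon, N., Hanneke, S., Moran, S., Waknine, T.: Uniform convergence at optimal rate and scale. arXiv:2610.24336 (2026)
15. Daniely, A., Sabato, S., Shalev-Shwartz, S.: Multiclass learning approaches: A theoretical comparison with implications. In: Advances in Neural Information Processing Systems 25 (2012)
16. Doğan, Ü., Glasmachers, T., Igel, C.: A unified view on multi-class support vector classification. Journal of Machine Learning Research **17** (2016) 1–32
17. Massart, P.: The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. The Annals of Probability **18** (1990) 1269–1283
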